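# The Regularization Window and Noise Threshold of Schatten Quasi-Norm Localization in Sparse Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Schatten $p$-regularization is designed to make the semidefinite relaxation of sensor network localization return a solution of rank two. For noisy distances, Sze observed that it helps only at low noise and left the choice of the regularization parameter open.

We study the global minimizers of that model, with equal edge weights, for $n$ uniform sensors in the unit square and three fixed non-collinear anchors. The network is a unit-disk graph whose mean degree has order between $\log^2n$ and $n^{o(1)}$. The noise is multiplicative Gaussian, of level $\sigma=n^{-b}$ with $0<b\le7/4$. Let $\mu$ be the weight of the penalty relative to the sum of squared residuals.

For every $p\in(0,1]$, with high probability, a minimizer can be both accurate and of rank two only if
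$$\sigma^{2-p}\le\mu\le n^{-2-p},$$
up to factors $n^{o(1)}$. Hence no choice of $\mu$ works when $b<(2+p)/(2-p)$. For $p\le1/2$ we prove the converse, so the window and the threshold are sharp. At the exponent $p=1/2$ of Sze's noisy experiments, the threshold is $\sigma=n^{-5/3}$.

# Chapter 1. Introduction

## 1.1 Background and motivation

Sensor Network Localization (SNL) asks for the positions of sensors, given a few anchors and the distances between nearby nodes. Biswas and Ye [2] relaxed it to a semidefinite program by dropping a rank constraint. So and Ye [14] characterized when this relaxation is exact for noiseless data, and Biswas et al. [1] gave a maximum likelihood version for noisy data.

To restore the rank, Ji, Sze, Zhou, So and Ye [7] added the Schatten $p$-quasi-norm as a penalty. Sze's thesis [15, §4.5] tests this penalty on noisy unit-disk graphs. It reports a benefit only at low noise, notes a roughly U-shaped dependence on the parameter $\mu$, and leaves the best $\mu$ for further study. It is natural to ask whether better tuning, together with global optimization, would remove the restriction to low noise.

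We show that in sparse random networks it would not. Noise rewards lifting single sensors out of the plane, and suppressing these *wrinkles* requires $\mu$ to be at least about $\sigma^{2-p}$. The penalty also compresses the network, which is cheap to bend. Avoiding this *buckling* at the same time requires $\mu$ to be at most about $n^{-2-p}$. For $p\le1/2$ these are the only obstructions. Theorem 2.1 gives the precise statement and its assumptions.

The closest analysis we know is that of Javanmard and Montanari [6], who bound the error of a convex relaxation on random geometric graphs under bounded measurement errors. We borrow two of their ideas: projecting out affine functions on cliques, and bending the square around a cylinder. The scale $\sigma^{2-p}$ is familiar from $\ell_p$-penalized regression, where in fixed dimension the whole range $\sigma^{2-p}\ll\mu\ll\sigma$ is available [8]. Our separation of stretching from bending follows plate theory [5]. Recovery guarantees based on restricted isometry, such as [16], do not cover distance measurements [4, §3.3]. We know of no earlier noise threshold for Schatten-regularized SNL.

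In Chapter 2 we state the model and the theorem. In Chapter 3 we prove rigidity estimates, and in Chapter 4 we derive the two lower bounds and the converse.

## 1.2 Preliminaries

### 1.2.1 Basic Notation

The radio range is $r$, and $D=nr^2$. The letters $c,C$ denote positive constants depending only on $p$ and the anchors. We write
$$A\lesssim B\quad\text{if}\quad A\le D^CB .$$
For a function $f$ on nodes and an edge $e=ij$, put $f_e=f_{ij}=f_i-f_j$. The norm $\|\cdot\|$ of an array is the root of its sum of squares. Throughout, $n$ is large, and "with high probability" means with probability tending to one.

### 1.2.2 Standard Inequalities

For positive semidefinite $A,B$ and $p\in(0,1]$, Rotfel'd's inequality [13] states that $\operatorname{tr}(A+B)^p\le\operatorname{tr}A^p+\operatorname{tr}B^p$.

Let $g$ be smooth on the unit square, and let $a_1,a_2,a_3$ be non-collinear points of the square. The Sobolev, Poincaré and Gagliardo–Nirenberg inequalities [10, 11] give
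$$
\begin{gathered}
\|g\|_\infty\le C\|g\|_{W^{1,4}}\le C\|g\|_{H^2}\le C\Big(\|\nabla^2g\|_2+\sum_j|g(a_j)|\Big),\\
\|\nabla g\|_4^2\le C\|\nabla g\|_2\|g\|_{H^2},\qquad
\|g\|_{W^{1,4}}\le C\big(\|g\|_2+\|g\|_2^{2/5}\|\nabla^2g\|_4^{3/5}\big).
\end{gathered}\tag{1.1}
$$

A *rigid field* is a map $x\mapsto\Omega x+t$ on $\mathbb R^2$ with $\Omega$ skew-symmetric. Korn's inequality [12] states that a vector field $v$ on the square is within $C\|\nabla v+\nabla v^T\|_2$ of a rigid field in $H^1$.

Effective resistances in the $k\times k$ grid are $O(\log k)$ [3]. Equivalently, every function on this grid satisfies
$$\max_{i,j}|f_i-f_j|^2\le C\log k\sum_e|f_e|^2.\tag{1.2}$$

Finally, suppose $N$ centered jointly Gaussian variables have variances at most $C$ and pairwise $L^2$ distances at least $c$. By Sudakov's inequality and Gaussian concentration [9], their maximum exceeds $c'\sqrt{\log N}$ with probability tending to one as $N\to\infty$.

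# Chapter 2. The Noisy Localization Problem

## 2.1 Problem Statement

The sensors $x_1,\dots,x_n$ are independent and uniform in $[-\frac12,\frac12]^2$. Three non-collinear anchors are fixed in the interior. Two nodes form an edge $e$ if their distance $\ell_e$ is at most $r$. We assume
$$\log^2n\le D=nr^2\le n^{o(1)}.$$
As in [15, (4.3)], the measurements are $d_e=\ell_e|1+\varepsilon_e|$, with independent $\varepsilon_e\sim\mathcal N(0,\sigma^2)$.

## 2.2 Formulation

The matrix variable $Z$ of the relaxation is the Gram matrix of $e_1,e_2,q_1,\dots,q_n$. Here the *configuration* $Q$ consists of points $q_i=(U_i,H_i)\in\mathbb R^2\times\mathbb R^N$, with $N$ arbitrary. Anchors keep their true positions. The reported position of sensor $i$ is $U_i$, and $X$ denotes the true configuration.

The model [15, (4.4)] has one further block $\left(\begin{smallmatrix}1&u\\u&v\end{smallmatrix}\right)\succeq0$ for each edge, with $v=|q_e|^2$. This block incurs the loss $v-2d_eu+d_e^2$ and is included in the Schatten penalty. The choice $u=\sqrt v$ minimizes both. With equal edge weights, the model therefore reduces exactly to minimizing
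$$\Phi(Q)=L(Q)+\mu\operatorname{tr}Z^p+\mu J(Q),\tag{2.1}$$
where
$$L(Q)=\sum_e(|q_e|-d_e)^2,\qquad J(Q)=\sum_e(1+|q_e|^2)^p.$$
We have absorbed the weights $1/\sigma^2$, so the parameter of [15] is our $\mu/\sigma^2$.

We judge a solution by its position error and its spectral tail,
$$\mathsf{PE}=\Big(\frac1n\sum_i|U_i-x_i|^2\Big)^{1/2},\qquad \tau=\sum_{j\ge3}\lambda_j(Z),$$
with eigenvalues in decreasing order. The rank of $Z$ is two exactly when $\tau=0$.

## 2.3 Main Result

**Theorem 2.1.** *Fix $p\in(0,1]$ and assume the model of Section 2.1. There are constants $c_0,C_0>0$ with the following property. Put $\Lambda=D^{C_0}$ and suppose $n^{-7/4}\le\sigma\le1/\Lambda$. With high probability, the following hold simultaneously for all $\mu\ge0$ and all global minimizers of (2.1).*

1. *If $\mathsf{PE}\le c_0$, then $\mu\le\Lambda(n^{-2}+\sigma^2)n^{-p}$.*
2. *If $\mathsf{PE}\le c_0$ and $\tau\le\sigma/\Lambda$, then $\sigma^{2-p}/\Lambda\le\mu\le2\Lambda n^{-2-p}$.*
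3. *If $p\le1/2$ and $\Lambda\sigma^{2-p}\le\mu\le n^{-2-p}/\Lambda$, then $\operatorname{rank}Z=2$ and $\mathsf{PE}\le\Lambda\sigma$.*

Since $\Lambda=n^{o(1)}$, we obtain the threshold.

**Corollary 2.1.** *In the same model, let $\sigma=n^{-b}$ with $0<b\le7/4$. The following hold with high probability.*

1. *If $b<\frac{2+p}{2-p}$, then for every $\mu$, even one chosen from the data, every global minimizer has $\mathsf{PE}>c_0$ or $\tau\ge\sigma n^{-o(1)}$.*
2. *If $b>\frac{2+p}{2-p}$ and $p\le1/2$, then for $\mu=\Lambda\sigma^{2-p}$ every global minimizer has rank two and $\mathsf{PE}\le\sigma n^{o(1)}$.*

The barrier comes from the regularizer. The minimizer of $L$ over planar configurations has $\mathsf{PE}\le\sigma n^{o(1)}$ whenever $b>1/2$, as we show after Lemma 3.4.

In the proofs, $C_0$ is chosen last. No constant implicit in $\lesssim$ depends on $C_0$ or $\mu$.

# Chapter 3. Rigidity Estimates

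## 3.1 The Random Network

Divide the square into $k\times k$ *cells*, where $k=\lceil20/r\rceil$. A *window* is any $13\times13$ square of cells, and a *patch* is any $50\times50$ square of cells. The nodes of a window form a clique. All edges at the nodes of a given cell lie in a common patch. An edge is *long* if its length is at least $1/k$.

For $v$ with values in $\mathbb R^2$, let $(\mathcal Ev)_e=\langle x_e,v_e\rangle/\ell_e$ be the linearized change in length. Put $\eta_e=\ell_e\varepsilon_e$ and decompose
$$\eta=\mathcal Eu^*+\rho,$$
where $u^*$ vanishes at the anchors and $\rho$ is orthogonal to $\mathcal Ev$ for every $v$ vanishing there. Assign each edge to one patch containing it, independently of the noise. Let $E_B$ be the set assigned to $B$, and put $f_B(i)=\sum_{j:\,ij\in E_B}\varepsilon_{ij}x_{ij}$.

The following hold with high probability, and we assume them from now on.

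- **(P1)** Every cell contains between $cD$ and $CD$ nodes.
- **(P2)** $\min_e\ell_e\ge1/(nD)$ and $\sum_e\ell_e^{-2}\lesssim n^2$.
- **(P3)** $|\varepsilon_e|\lesssim\sigma$ and $|\rho_e|\lesssim\sigma r$ for all $e$. In particular, $d=\ell+\eta$ and $\|\eta\|\lesssim\sigma$.
- **(P4)** $\sum_B\|f_B\|^2\le CD^2\sigma^2$.

Here (P1) is Chernoff's bound. For (P2), use a union bound and then Markov's inequality: the sum over lengths at least $1/(nD)$ has mean $O(n^2\log n)$. Given the positions, each $\rho_e$ is centered Gaussian with variance at most $\sigma^2r^2$, which gives (P3). Also, the $O(r^{-2})$ variables $\|f_B\|^2$ are conditionally independent, with means and standard deviations $O(D^2r^2\sigma^2)$. Chebyshev's inequality gives (P4).

For a configuration $Q$, put
$$\delta_e=|q_e|-\ell_e,\qquad g_e=|q_e|^2-\ell_e^2,\qquad S=\|\delta\|,\qquad S_B^2=\sum_{e\subset B}\delta_e^2 .$$
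The matrix $\Gamma=e_1e_1^T+e_2e_2^T+\sum_{i\le n}q_iq_i^T$ has the same nonzero eigenvalues as $Z$. Let $\mathcal P$ be a plane spanned by two leading eigenvectors, and put $\tau_B=\sum_{i\in B}\operatorname{dist}(q_i,\mathcal P)^2$. The anchors are bounded combinations of $e_1,e_2$, so
$$\sum_BS_B^2\le CS^2,\qquad\sum_B\tau_B\le C\tau.$$

## 3.2 Local Estimates

**Lemma 3.1.** *For every patch $B$ and every $v:B\to\mathbb R^2$, some rigid field $\psi$ satisfies*
$$\sum_{i\in B}|v_i-\psi(x_i)|^2\le\frac CD\sum_{\text{long }e\subset B}(\mathcal Ev)_e^2 .$$

*Proof.* Select one point in each closed cell of $B$. Join two points when their cell indices differ by between 2 and 12 in the maximum norm. These edges are long.

This framework is infinitesimally rigid. Indeed, the corner points of a window form a complete quadrilateral, every other point of the window is joined to three non-collinear corners, and neighboring windows share two distinct points. For a selection $\omega$, let $a(\omega)$ be the sum of $(\mathcal Ev)_e^2$ over these edges. By compactness and scaling, $v$ is within $C\sqrt{a(\omega)}$ of a rigid field $\psi_\omega$ at the selected points.

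Now select a uniformly random node in each cell. Let $\omega^i$ be obtained by substituting node $i$ in its own cell. The two selections share all other points, so
$$|v_i-\psi_\omega(x_i)|^2\le C\big(a(\omega)+a(\omega^i)\big).$$
Summed over $i$, the right side has mean at most $CD\,\mathbb E\,a(\omega)$. Each edge is selected with probability at most $C/D^2$, and the lemma follows. □

On a patch $B$, write the least squares affine fit as $q_i=\bar q+A(x_i-\bar x)+R_i$. Put $v_i=A^TR_i+\frac12(A^TA-I)(x_i-\bar x)$. Expanding $|q_e|^2$ gives
$$g_e=2\langle x_e,v_e\rangle+|R_e|^2\qquad(e\subset B).\tag{3.1}$$

**Lemma 3.2.** *If $S_B\le r$, then*
$$\|R\|^2\lesssim\min\{rS_B,\ S_B^2+\tau_B\},\qquad \|v\|\le\frac{CS_B}{\sqrt D}+\frac{D^C\|R\|^2}{r}\lesssim S_B .$$

*Proof.* On a window, let $\Pi$ project orthogonally to the affine functions of $x$. Regard $g$ as a symmetric matrix with zero diagonal. The squared residual of the affine fit on this window is $-\frac12\operatorname{tr}(\Pi g)\lesssim rS_B$. Neighboring windows share a triangle of diameter and height of order $r$, so their fits differ by $\lesssim\sqrt{rS_B}$ throughout $B$. Chaining boundedly many windows gives $\|R\|^2\lesssim rS_B$.

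On long edges, (3.1) gives $|(\mathcal Ev)_e|\le C(|\delta_e|+|R_e|^2/r)$. The affine part of $v$ is centered and has symmetric slope, and the covariance of $x$ on $B$ has both eigenvalues of order $r^2$. Hence the distance from $v$ to the rigid fields is at least $c\|v\|$. Lemma 3.1 now gives the bound on $\|v\|$. In particular,
$$\|A^TR\|+r\|A^TA-I\|\lesssim S_B .$$

It remains to prove $\|R\|^2\lesssim S_B^2+\tau_B$. Let $K$ be a large power of $D$. If $S_B^2+\tau_B\ge r^2/K$, this follows from the first bound. Otherwise, let $P$ project onto $\mathcal P^\perp$. Then $\|PR\|+r\|PA\|\lesssim\sqrt{\tau_B}$, so $(I-P)A$ maps $\mathbb R^2$ onto $\mathcal P$ with singular values at least $1/2$. Therefore
$$\|(I-P)R\|\le2\|A^TR-A^TPR\|\lesssim S_B+\sqrt{\tau_B}.\qquad\square$$

## 3.3 Global Estimates

For a vector-valued $f$ on the nodes, let $R_Bf$ be the residual of its affine fit on $B$. Define $|f|_\infty=\max_i|f_i|$ and, for $s=2,4$,
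$$|f|_2^2=\frac1n\sum_i|f_i|^2,\qquad |\nabla f|_s^s=r^2\sum_e\Big|\frac{f_e}r\Big|^s,\qquad |\nabla^2f|_s^s=r^2\sum_B\Big(\frac{\|R_Bf\|}{r^2}\Big)^s .$$

**Lemma 3.3.** *The following hold uniformly in the dimension of the values of $f$.*

1. *If $f$ vanishes at the anchors, then $|f|_\infty\lesssim|\nabla^2f|_2$ and $|\nabla f|_4^2\lesssim|\nabla f|_2|\nabla^2f|_2$.*
2. *For every $f$, $\ |f|_\infty+|\nabla f|_4\lesssim|f|_2+|f|_2^{2/5}|\nabla^2f|_4^{3/5}$.*
3. *If $v$ is $\mathbb R^2$-valued and vanishes at the anchors, then $|v|_\infty+|\nabla v|_2\lesssim\|\mathcal Ev\|_{\rm long}$, the norm being taken over long edges.*

*Proof.* In parts 1 and 2 we may take $f$ scalar. The general case follows by applying the scalar case to $\langle f,\xi\rangle$, with $\xi$ standard Gaussian, and using fourth moments and Hölder's inequality.

Take a partition of unity $(\varphi_B)$ subordinate to the patches, with $|\nabla^j\varphi_B|\le Cr^{-j}$ for $j\le2$. Let $a_B$ be the affine fit of $f$ on $B$, and put $\tilde f=\sum_B\varphi_Ba_B$. Let $\beta_B$ be the sum of $\|R_{B'}f\|$ over patches $B'$ within distance $Cr$ of $B$. Comparing neighboring fits gives, on $B$,
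$$|f_i-a_B(x_i)|\le\beta_B,\qquad|\nabla^j(\tilde f-a_B)|\lesssim r^{-j}\beta_B\quad(j=0,1,2).\tag{3.2}$$
Thus $\|\tilde f\|_2$, $\|\nabla\tilde f\|_s$ and $\|\nabla^2\tilde f\|_s$ are $\lesssim$ their discrete counterparts. Conversely, with $\zeta=r^{-1/2}(\sum_B\beta_B^4)^{1/4}$,
$$|f_i-\tilde f(x_i)|\lesssim\zeta,\qquad|\nabla f|_4\lesssim\|\nabla\tilde f\|_4+\zeta .$$
Since $\|\beta\|_{\ell^4}\le\|\beta\|_{\ell^2}$, the definitions give
$$r^{3/2}\zeta\lesssim|f|_2,\quad r^{1/2}\zeta\lesssim|\nabla f|_2,\quad r^{-1/2}\zeta\lesssim|\nabla^2f|_2,\quad r^{-1}\zeta\lesssim|\nabla^2f|_4 .$$
So $\zeta$ is $\lesssim$ each of $|\nabla^2f|_2$, $(|\nabla f|_2|\nabla^2f|_2)^{1/2}$ and $|f|_2^{2/5}|\nabla^2f|_4^{3/5}$. Parts 1 and 2 follow from (1.1) applied to $\tilde f$.

For part 3, put $a=\|\mathcal Ev\|_{\rm long}$. Build $\tilde v$ in the same way from the rigid fields of Lemma 3.1 and their residuals. Then $\|\beta\|\lesssim a$, and by (3.2) the symmetric gradient of $\tilde v$ has $L^2$ norm $\lesssim a$. Korn's inequality and (3.2) give a rigid field $\psi$ with $|\nabla(v-\psi)|_2\lesssim a$.

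The network contains a $k\times k$ grid to which every other node is adjacent. By (1.2), the oscillation of $v-\psi$ over the nodes is $\lesssim a$. Evaluating at two anchors shows that the slope of $\psi$ is $\lesssim a$, and part 3 follows. □

Write $u=U-X$ for the planar displacement. Then
$$\delta=\mathcal Eu+\kappa,\qquad0\le\kappa_e\le\frac{|u_e|^2+|H_e|^2}{2\ell_e},\tag{3.3}$$
because $\langle x_e,U_e\rangle/\ell_e\le|q_e|\le(|q_e|^2+\ell_e^2)/(2\ell_e)$. Put
$$\theta=\tau/n,\qquad h=\theta+\theta^{2/5}(nS)^{3/5},\qquad\chi=n\min\{S,\ S^2+\tau\}.$$

**Lemma 3.4.** *If $\chi\le D^{-C}$ for a sufficiently large constant $C$, then*
$$|Q-X|_\infty^2\lesssim\chi,\qquad|\nabla H|_2^2\lesssim\tau,\qquad|\nabla H|_4^2\lesssim h,\qquad|u|_\infty+|\nabla u|_2\lesssim S+h .$$

*Proof.* The hypothesis implies $S\le r$. Summing Lemma 3.2 over patches gives $|\nabla^2Q|_2^2\lesssim\chi$ and $|\nabla^2Q|_4^2\lesssim nS$. Lemma 3.3(1) gives the first claim.

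Consequently $\Gamma/n$ is close to $\frac1{12}(I_2\oplus0)$, and $\mathcal P$ is the graph of a linear map $T$ of operator norm at most one. The function $H'=H-TU$ satisfies $\sum_i|H'_i|^2\le C\tau$ and $|\nabla^2H'|_4^2\lesssim nS$. By Lemma 3.3(2),
$$|H'|_\infty^2+|\nabla H'|_4^2\lesssim h.$$
At an anchor $a$ we have $H'=-Ta$, so $\|T\|^2\lesssim\min\{\tau,h\}$. Since $H_e=H'_e+TU_e$ and $|U_e|\le2r$, the next two claims follow.

Finally, (3.3) and Lemma 3.3 give
$$|u|_\infty+|\nabla u|_2\lesssim S+|\nabla H|_4^2+|\nabla u|_4^2\lesssim S+h+\sqrt\chi\,|\nabla u|_2 .$$
The last term is absorbed by the left side. □

A planar minimizer of $L$ has $\tau=0$ and $S\le2\|\eta\|\lesssim\sigma$. If $\sigma\le n^{-1/2}/\Lambda$, the lemma gives $\mathsf{PE}\lesssim\sigma$, as claimed in Section 2.3.

# Chapter 4. Analysis of the Regularized Model

Put $\gamma=\mu n^p$, so that $\mu\tau^p=\gamma\theta^p$. Let $G(u)=\operatorname{tr}(I+\sum_{i\le n}U_iU_i^T)^p$. Eigenvalue interlacing for $\Gamma$ gives
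$$\operatorname{tr}Z^p\ge G(u)+\tau^p.\tag{4.1}$$
Differentiation gives
$$|G(u)-G(u')|\le Cn^p|u-u'|_\infty\quad\text{if }|u|_\infty,|u'|_\infty\le c.\tag{4.2}$$
If all edges of $Q'$ have length at most $2r$, then for every $Q$,
$$J(Q')-J(Q)\le D^C\min\{1,\|\delta-\delta'\|\}.\tag{4.3}$$
Throughout this chapter, $Q$ is a global minimizer of $\Phi$.

## 4.1 Large Parameters: Buckling

**Lemma 4.1.** *For a suitable $c_0$, if $\mathsf{PE}\le c_0$, then*
$$c\gamma\le L(X)-L(Q)+\sigma^2+D^Cn^{-2}.$$

*Proof.* Fix $w\in(0,\frac12)$ larger than the first coordinates of the anchors. Form $Q'$ by leaving points $(s,y)$ with $s\le w$ in place and sending the others to
$$\Big(w+t\sin\frac{s-w}t,\ \ y,\ \ t-t\cos\frac{s-w}t\Big).$$
This rolls a margin of the square around a cylinder of radius $t$. As $t\to0$, the second moment matrix of the image of a uniform point tends to $\operatorname{diag}(m,\frac1{12},0)$ with $m<\frac1{12}$. Fix $t$ small. By the law of large numbers, for some $c_1>0$, with high probability
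$$\operatorname{tr}(Z')^p\le n^p(2\cdot12^{-p}-3c_1).$$
If $c_0$ is small, then $\operatorname{tr}Z^p\ge G(u)\ge n^p(2\cdot12^{-p}-c_1)$. By (4.3), $J(Q')-J(Q)\le c_1n^p$. Optimality of $Q$ thus gives $c_1\gamma\le L(Q')-L(Q)$.

Rolling preserves arc length and has bounded curvature, so each edge shortens by at most $Cr^3$. Hence $\|\delta'\|^2\lesssim n^{-2}$, and
$$L(Q')-L(X)\le\|\delta'\|^2+2\|\eta\|\|\delta'\|\le\sigma^2+D^Cn^{-2}.\qquad\square$$

Since $L(X)=\|\eta\|^2\lesssim\sigma^2$ and $L(Q)\ge0$, part 1 of Theorem 2.1 follows.

## 4.2 Small Parameters: Wrinkling

We first bound the strain of a nearly planar minimizer. Here we cannot afford to lose a power of $D$.

**Lemma 4.2.** *If $\mathsf{PE}\le c_0$ and $\tau\le\sigma/\Lambda$, then $S^2\le CD\sigma^2$.*

*Proof.* Since $2\ell_e\delta_e=g_e-\delta_e^2$,
$$L(Q)-L(X)=\sum_e(1+\varepsilon_e)\delta_e^2-\sum_e\varepsilon_eg_e .$$
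If $S_B\le r$, then (3.1), Lemma 3.2 and the bound $\|f_B\|\lesssim\sigma r$ give
$$\Big|\sum_{e\in E_B}\varepsilon_eg_e\Big|\le2\|v\|\|f_B\|+D^C\sigma\|R\|^2\le\frac{CS_B\|f_B\|}{\sqrt D}+D^C\sigma(S_B^2+\tau_B).$$
If $S_B>r$, the final bound holds because $|g_e|\le3S_B^2$. Sum over $B$, using (P4), $\sigma\le1/\Lambda$ and $\tau\le\sigma/\Lambda$. This yields
$$L(Q)-L(X)\ge S^2/4-CD\sigma^2.\tag{4.4}$$
Lemma 4.1 now gives $\gamma\le CD\sigma^2+D^{C_1}n^{-2}$ for a constant $C_1$. By (4.3), the penalty saved by $Q$ relative to $X$ is at most $C\gamma$. Thus $\Phi(Q)\le\Phi(X)$ gives $S^2\le C(D\sigma^2+\gamma)$. If $\sigma^2\ge D^{C_1}n^{-2}$, we are done.

Otherwise $\sigma\lesssim1/n$, $S\lesssim1/n$ and $\gamma\lesssim n^{-2}$. Then $\chi\lesssim1/n+1/\Lambda$, so Lemma 3.4 applies. By (4.1)–(4.3) and $\tau\le\sigma$, the penalty saved is
$$\lesssim\gamma(S+h)\lesssim n^{-9/5}(S+\sigma).$$
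As $\sigma\ge n^{-7/4}$, the saving is at most $\sigma(S+\sigma)$. With (4.4), this proves the lemma. □

Next we find sensors whose measured distances are unusually long. Let $M=\lfloor D^{1/4}\rfloor$.

**Lemma 4.3.** *With high probability, all but an $o(1)$ fraction of the cells contain a set $I$ of sensors with the following properties. Every edge at $I$ has length at least $r/D$, and*
$$\sum_{i\in I}\sum_{j\sim i}\varepsilon_{ij}\ge cM^2\sigma\sqrt{D\log D}.\tag{4.5}$$
*Moreover, for every $\mathbb R^2$-valued $v$ on a patch containing these edges,*
$$\Big|\sum_{i\in I}\sum_{j\sim i}\frac{\langle x_{ij},v_i-v_j\rangle}{\ell_{ij}^2}\Big|\le\frac{CM^2\sqrt D}{r}\,\|v\| .\tag{4.6}$$

*Proof.* Call sensor $i$ *regular* if it is farther than $r$ from the boundary and the anchors, has no edge shorter than $r/D$, and satisfies
$$\sum_{j\sim i}\ell_{ij}^{-2}+\Big|\sum_{j\sim i}\frac{x_{ij}}{\ell_{ij}^2}\Big|^2\le\frac{DM^2}{r^2}.$$
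Condition on a position $x_i$ meeting the first requirement. An edge shorter than $r/D$ has probability $O(1/D)$. Restricted to the other edges, the vector sum has mean zero by symmetry, and both displayed terms have expectation $O(D\log D/r^2)$. So each sensor is regular with probability $1-o(1)$.

Split each cell into $M^2$ equal subcells. The expected number of sensors in each is of order $\sqrt D$. By Chebyshev's and Markov's inequalities, with high probability all but an $o(1)$ fraction of the subcells contain at least $c\sqrt D$ regular sensors.

Given the positions, the variables $b_i=\sum_{j\sim i}\varepsilon_{ij}$ are jointly Gaussian. Their standard deviations and pairwise $L^2$ distances are of order $\sigma\sqrt D$. Thus each such subcell contains, with probability $1-o(1)$, a regular sensor with $b_i\ge c\sigma\sqrt{D\log D}$. By Markov's inequality, with high probability all but an $o(1)$ fraction of the cells have such sensors in at least half of their subcells. Choosing one from each of these subcells gives $I$ and (4.5).

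In (4.6), the coefficients of the terms $v_i$ have squared norm at most $DM^4/r^2$ in total, by regularity. The coefficient of $v_j$ has norm at most $\sum_{i\in I,\,i\sim j}1/\ell_{ij}$. At most nine members of $I$ lie in subcells touching that of $j$. Summing over square rings of subcells, the others contribute at most $CM^2/r$. There are $O(D)$ nodes $j$, so these coefficients have total squared norm at most
$$\frac{CDM^4}{r^2}+C\sum_{i\in I}\sum_{j\sim i}\ell_{ij}^{-2}\le\frac{CDM^4}{r^2}.$$
The Cauchy–Schwarz inequality gives (4.6). □

*Proof of Theorem 2.1(2).* For each cell, fix a patch $B$ containing all edges at its nodes. By Lemmas 4.2 and 4.3, at least half of the cells contain a set $I$ as above and satisfy
$$S_B^2\le CDr^2\sigma^2,\qquad\tau_B\le Cr^2\tau .$$
For these cells, Lemma 3.2 gives $\|R\|^2\lesssim r^2\sigma/\Lambda$ and $\|v\|\le Cr\sigma$.

Let $z=\sigma r^2/K$, where $K$ is a large power of $D$. Lift every sensor of these sets $I$ by $\sqrt z$ along a new coordinate axis, using different axes for adjacent sensors. By greedy coloring, $O(D)$ axes suffice. Each squared edge length increases by $z$ for each lifted endpoint.

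The derivative of $(\sqrt y-d_e)^2$ is $1-d_e/\sqrt y$. For an edge at $I$ and $|q_e|^2\le y\le|q_e|^2+2z$, identity (3.1) and $\ell_e\ge r/D$ give
$$\Big|1-\frac{d_e}{\sqrt y}-\frac{\langle x_e,v_e\rangle}{\ell_e^2}+\varepsilon_e\Big|\lesssim\frac\sigma\Lambda+\frac\sigma K .$$
By the mean value theorem, (4.5) and (4.6), each chosen cell contributes at most
$$z\big(CM^2\sigma\sqrt D-cM^2\sigma\sqrt{D\log D}+\sigma\big)\le-z\sigma$$
to the change in $L$. There are at least $cr^{-2}$ such cells, so $L$ falls by at least $c\sigma^2/K$.

The lift adds to $Z$ a positive semidefinite matrix of rank $O(D)$ and trace at most $nz\lesssim\sigma$. By Rotfel'd's inequality, $\operatorname{tr}Z^p$ grows by $\lesssim\sigma^p$. The term $J$ grows by $\lesssim\sigma\le\sigma^p$. Optimality forces $\sigma^2\lesssim\mu\sigma^p$, and hence $\mu\ge\sigma^{2-p}/\Lambda$.

It follows that $\Lambda\sigma^2n^{-p}\le\Lambda^2(\sigma/n)^p\mu\le\mu/2$. Part 1 then gives $\mu\le2\Lambda n^{-2-p}$. □

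## 4.3 Exactness Inside the Window

*Proof of Theorem 2.1(3).* Put $\alpha=n\sigma$. The hypotheses give
$$\gamma\le n^{-2}/\Lambda,\qquad\alpha^{2-p}\le n^{-2p}.\tag{4.7}$$
We compare $Q$ with three planar configurations in turn.

**Step 1: the true configuration.** From $\Phi(Q)\le\Phi(X)$ we get $S^2\lesssim\sigma^2+\gamma$. Hence $nS\lesssim\alpha+\Lambda^{-1/2}$, so Lemma 3.4 applies and $\theta\le|H|_\infty^2\lesssim nS$. Using (4.1)–(4.3), the same comparison now gives
$$S^2+\gamma\theta^p\lesssim\sigma^2+\gamma(S+h).$$
Let $K$ be any fixed power of $D$. If $C_0$ is large enough, then Young's inequality and $p\le1/2$ give
$$h\le\theta+\theta^{1/2}/K+K^4(nS)^3\le2\theta^p/K+K^4(nS)^3.\tag{4.8}$$
Also $\gamma(nS)^3\le S^2/\Lambda$ and $\gamma\le\sigma$. Taking $K$ and then $\Lambda$ large, we absorb terms and obtain $S^2+\mu\tau^p\lesssim\sigma^2$. Since $\mu\ge\Lambda\sigma^{2-p}$, this and Lemma 3.4 yield
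$$S\lesssim\sigma,\qquad\tau\le\sigma,\qquad|\nabla u|_2\lesssim\sigma n^{1/5}.\tag{4.9}$$
By (P2) and (4.7), $|\delta_e|\le\ell_e/2$ for all $e$.

We next bound the gain that the noise offers to $H$. On a patch, put $V_B=\sum_{e\subset B}|H_e|^2$. The affine fit of $H$ has slope $\lesssim\sqrt{V_B}/r$, and its residual $R^H$ has norm $\lesssim\sqrt{V_B}$. Moreover, (3.1) and Lemma 3.2 give $|R^H_e|^2\le|R_e|^2\lesssim\ell_eS_B$. Taking the geometric mean of these two residual bounds,
$$\frac{|H_e|^2}{\ell_e}\lesssim\frac{V_B}r+\Big(\frac{V_BS_B}{\ell_e}\Big)^{1/2}\qquad(e\in E_B).$$
We have $\sum_BV_B\lesssim\tau$ by Lemma 3.4, and $\sum_B\sum_{e\in E_B}S_B/\ell_e\lesssim nS$ by (P2). Therefore (P3), (4.9) and $p\le1/2$ give
$$\sum_e|\rho_e|\frac{|H_e|^2}{\ell_e}\lesssim\sigma\big(\tau+\sqrt{\tau S}\big)\lesssim\sigma^2\Big(\frac\tau\sigma\Big)^{1/2}\le\sigma^{2-p}\tau^p\le\frac{\mu\tau^p}\Lambda.\tag{4.10}$$

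**Step 2: the linearized estimate.** Let $Q^*=X+u^*$. By Lemma 3.3(3), $|u^*|_\infty+|\nabla u^*|_2\lesssim\sigma$. By (P2), its remainder in (3.3) satisfies $\sum_e\kappa_e^*\lesssim\sigma\alpha$. Hence
$$L(Q^*)=\|\kappa^*-\rho\|^2\le\|\rho\|^2+D^C\sigma^2\alpha .$$
Put $Y=\|\delta-\mathcal Eu^*\|$. Since $\rho$ is orthogonal to $\mathcal E(u-u^*)$,
$$L(Q)=Y^2-2\langle\rho,\kappa\rangle+\|\rho\|^2.$$
By (3.3), (P2), (4.9) and (4.10),
$$|\langle\rho,\kappa\rangle|\lesssim\sigma rn|\nabla u|_2^2+\mu\tau^p/\Lambda\lesssim\sigma^2\alpha+\mu\tau^p/\Lambda .$$
Also $|\nabla u|_4^2\le|\nabla u|_2^2/r\lesssim\sigma\alpha$. So Lemma 3.3(3) and Lemma 3.4 give
$$|u-u^*|_\infty\lesssim Y+\|\kappa\|_{\rm long}\lesssim Y+\sigma\alpha+h.$$
Insert these bounds in $\Phi(Q)\le\Phi(Q^*)$ and use (4.1)–(4.3). We get
$$Y^2+\mu\tau^p\lesssim\sigma^2\alpha+\mu\tau^p/\Lambda+\gamma(Y+\sigma\alpha+h).$$
Apply (4.8), noting that $\gamma(nS)^3\lesssim\gamma\alpha^3\le\sigma^2\alpha$. After absorbing terms,
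$$Y^2+\mu\tau^p\lesssim Y_0^2,\qquad\text{where }Y_0^2=\gamma^2+\sigma^2\alpha.\tag{4.11}$$

**Step 3: the projection.** Replace $Q$ by $(U,0)$. This does not increase $J$, and by (4.1) it lowers $\operatorname{tr}Z^p$ by at least $\tau^p$. Edge $e$ shortens by an amount $s_e\in[0,2|H_e|^2/\ell_e]$, so $\|s\|\lesssim n\tau$. Optimality gives
$$\mu\tau^p\le\|s\|^2+2Y\|s\|+2\langle\rho,s\rangle .$$
By (4.10), the last term can be absorbed. Thus $\mu\tau^p\lesssim(n\tau)^2+Y_0\,n\tau$. Using this when $n\tau\le Y_0$ and (4.11) otherwise,
$$\mu\tau^p\lesssim Y_0\min\{Y_0,n\tau\}\le Y_0^{2-p}n^p\tau^p.\tag{4.12}$$
On the other hand, (4.7) and $p\le1/2$ give
$$\gamma^{2-p}n^p=\mu\gamma^{1-p}n^{2p}\le\frac{\mu}{\sqrt\Lambda},\qquad(\sigma^2\alpha)^{(2-p)/2}n^p\le\sigma^{2-p}\le\frac\mu\Lambda .$$
So (4.12) implies $\mu\tau^p\lesssim\mu\tau^p/\sqrt\Lambda$, which forces $\tau=0$ when $C_0$ is large. Then $h=0$, and Lemma 3.4 gives $\mathsf{PE}\le|u|_\infty\lesssim\sigma$. □

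# Chapter 5. Conclusion and Future Works

For sparse random unit-disk networks, $n^{-7/4}\le\sigma\le D^{-C_0}$ and $p\le1/2$, we determined up to factors $n^{o(1)}$ the parameters for which the global minimizers of Sze's noisy model are accurate and of rank two. The window closes at $\sigma=n^{-(2+p)/(2-p)}$, and the impossibility above this level holds for every $p\in(0,1]$. Thus every fixed exponent requires noise polynomially smaller than $1/n$, whereas rank-constrained least squares remains accurate at least up to $n^{-1/2-o(1)}$.

The lower bound does not exclude accurate solutions of higher rank, and it does not describe the critical points returned by the potential reduction algorithm. It would be interesting to find the window for those points. The converse for $p>1/2$, polynomially large degrees and constant noise levels also remain open.
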